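\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The $H_2/H_\infty$ Frontier of Mean-Field Stochastic Systems\\ with Additive Noise under Local Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed $H_2/H_\infty$ controllers for mean-field systems feed back the population mean. Under an unknown disturbance, an individual agent can neither observe this mean nor compute it in advance. We study the problem in which each agent sees only its own trajectory, for stabilizable linear McKean--Vlasov systems with constant matrices, a positive definite state weight, nondegenerate additive noise and a disturbance that reaches every direction of the mean. For every horizon $T$ and attenuation level $\gamma$, each nonlinear or randomized local strategy is dominated in both criteria by an affine one. Suppose also that the mean dynamics under the individual regulator are unstable, with no imaginary eigenvalues and with semisimple unstable eigenvalues. We then determine the least excess $H_2$ cost as $\gamma\to\infty$, in every dimension. On horizons $T\sim\tau\log\gamma$ it converges to the value $V(\tau)$ of a scheduling problem for the unstable modes, at each continuity point of $V$. On longer horizons it is asymptotic to $\kappa T/\log\gamma$ with $0<\kappa<\infty$. For one unstable mode $V$ is a staircase. For scalar and isotropic systems, $\kappa$ is an explicit multiple of the sum of the cubes of the unstable eigenvalues.
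\end{abstract}

\section{Introduction}

Mixed $H_2/H_\infty$ control asks how much nominal performance must be given up for a prescribed degree of robustness. Limebeer, Anderson and Hendel \cite{LAH} approached it through a Nash game, and Chen and Zhang \cite{CZ} carried that approach to It\^o systems. Wang, Meng, Shen and Shi \cite{WMSS} treated mean-field systems. Fang, Moon, Tang and Meng \cite{FMTM}, whose paper is our starting point, added affine terms. Provided that a system of coupled equations is solvable, they obtain a controller
\begin{equation}\label{eq:mf}
u=UX+\bar U\,\E[X]+U_0 .
\end{equation}
Riccati conditions have since been derived for partially observed systems \cite{XYM} and for infinite-dimensional ones \cite{SZMT}.

A mean-field equation describes one agent in a large population, and $\E[X]$ is the population average. In linear-quadratic control this average can be computed beforehand, which is why mean-field designs are decentralized \cite{HCM,WZZ}; see \cite{JL} for nonlinear convex problems. In $H_\infty$ control it depends on the unknown disturbance, so \eqref{eq:mf} requires a real-time measurement of the whole population. Substituting the nominal mean is unsafe when the mean dynamics are unstable, because a perturbation of size $\varepsilon$ reaches order one in a time of order $\log(1/\varepsilon)$. This effect is illustrated for swarms in \cite{Swarm}.

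An agent without that measurement must detect the mean through its own noisy motion, while the agents' reactions in turn move the mean. The information pattern is nonclassical. Linear strategies need not be optimal in such problems \cite{Wit}, although they are optimal in certain minimax teams \cite{Rot,GBR}. Decentralized linear $H_2$ and $H_\infty$ designs for large networks are studied in \cite{KWVEH} under diagonal dominance. To our knowledge, the trade-off between the two criteria has not been determined for a mean-field system under local information.

Let $\cR(T,\gamma)$ be the least excess $H_2$ cost on $[0,T]$ of a local strategy with gain at most $\gamma$. The gain measures the deviation from the undisturbed output, and the cost has the stationary Riccati solution as terminal weight. We work with constant matrices and additive noise, under the stabilizability and rank conditions of Assumption~\ref{ass:1}. Our contributions are the following.
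\begin{itemize}
\item \textbf{Affine strategies attain the whole frontier.} For all $T$ and $\gamma$, every local strategy can be replaced by an affine one with no larger cost and no larger gain (Theorem~\ref{thm:lin}). The strategy need only be measurable, and the coupling need not be small.
\item \textbf{An exact limit in every dimension.} Let the mean dynamics be unstable and hyperbolic, with semisimple unstable eigenvalues. As $\gamma\to\infty$, the frontier is governed by a scheduling problem in which finitely many kinds of corrective bursts are bought at fixed prices. In particular $\cR(T,\gamma)\sim\kappa T/\log\gamma$ when $T/\log\gamma\to\infty$ (Theorem~\ref{thm:main}). Thus, over long horizons, coming within $\delta$ per unit time of the $H_2$ optimum requires a gain of $\exp((\kappa+o(1))/\delta)$. If $\E[X]$ is measured, a bounded gain is available at no cost.
\item \textbf{Closed forms.} In the scalar case with unstable rate $\lambda$ and no coupling through the mean control, Corollary~\ref{cor} gives
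\[
\lim_{\gamma\to\infty}\cR(\tau\log\gamma,\gamma)=\frac{2\lambda^2\sigma^2}{\bar A^2B^2}\,\lfloor\lambda\tau\rfloor\quad(\lambda\tau\notin\mathbb N),
\qquad \kappa=\frac{2\lambda^3\sigma^2}{\bar A^2B^2}.
\]
The formula for $\kappa$ extends to isotropic systems of any dimension.
\item \textbf{Time variation is necessary.} In the same unstable setting, a time-invariant affine strategy of finite gain pays a fixed positive cost per unit time, however large its gain (Proposition~\ref{prop:lti}).
\end{itemize}

Several tools are classical. The proof of Theorem~\ref{thm:lin} combines Gaussian statistical linearization with the Cameron--Martin formula. The use of periodic feedback against decentralization and robustness constraints goes back to \cite{AM,KPT}. Lemma~\ref{lem:dich} is a roughness estimate for exponential dichotomies, in the style of \cite{Cop}, and the closed forms use the quasipotential calculation for gradient flows \cite{FW}. The main new step is to extract a schedule from an arbitrary controller with unbounded memory, with no loss in the constant.

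Section 2 states the problem. Section 3 proves the reduction to affine strategies. Section 4 determines the limit of the frontier, and Section 5 concludes.

\section{Preliminaries}
\subsection{Basic Notations}

Let $W$ be an $n$-dimensional Brownian motion. Let $\mathbb F$ be the augmented filtration generated by $W$ and an independent $\sigma$-field $\mathcal F_0$. This $\sigma$-field carries a random seed $\vartheta$ and an independent symmetric sign $\chi$. We use the following notation.
\begin{itemize}
\item $|\cdot|$ is the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ denotes the norm of $L^2(0,T)$ or $L^2_{\mathbb F}(0,T)$, and also the induced operator norm.
\item A \emph{kernel} on $[0,T]$ is a square-integrable function $k(t,r)\in\R^{n_u\times n}$, $0\le r\le t\le T$. We write
\[
(kg)(t)=\int_0^tk(t,r)g(r)\,dr,\qquad |k_t|^2=\int_0^t|k(t,r)|^2dr,\qquad \|k\|_2^2=\int_0^T|k_t|^2dt .
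\]
Linear Volterra equations of the second kind with square-integrable kernels are well posed in $L^2$ on bounded intervals. We use this without comment.
\item $K$ is a constant that may change from line to line. It never depends on $T$ or $\gamma$.
\end{itemize}

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
\begin{cases}
dX=\big\{AX+\bar A\E[X]+Bu+\bar B\E[u]+Cv+\bar C\E[v]+b\big\}dt+\sigma\,dW,\\
z=(QX,\,u),\qquad X(0)=\xi,\qquad t\in[0,T].
\end{cases}
\end{equation}
The matrices are constant, $b\in L^2(0,T)$ is deterministic, and $\xi$ is a square-integrable function of $\vartheta$. The disturbance $v$ is any element of $L^2_{\mathbb F}(0,T)$. Put $\widetilde A=A+\bar A$, $\widetilde B=B+\bar B$ and $\widetilde C=C+\bar C$.

\begin{ass}\label{ass:1}
The pairs $(A,B)$ and $(\widetilde A,\widetilde B)$ are stabilizable, $Q^\top Q>0$, $\sigma$ is invertible, and $\widetilde C$ has rank $n$.
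\end{ass}

This assumption is in force throughout. Let $P$ be the stabilizing solution of $A^\top P+PA-PBB^\top P+Q^\top Q=0$, and define
\[
U=-B^\top P,\quad F=A+BU,\quad M=\widetilde A+\widetilde BU,\quad H=\sigma^{-1}(\bar A+\bar BU),\quad D=\sigma^{-1}\bar B .
\]
Then $F$ is Hurwitz, $M=F+\sigma H$ and $\widetilde B=B+\sigma D$. The matrix $M$ governs the mean when every agent applies the feedback gain $U$.

An agent that knows its own state and past controls knows the process
\begin{equation}\label{eq:y}
y(t)=\sigma^{-1}\Big(X(t)-\xi-\int_0^t(AX+Bu+b)\,dr\Big),
\end{equation}
which satisfies $dy=\sigma^{-1}(\bar A\E[X]+\bar B\E[u]+Cv+\bar C\E[v])dt+dW$. Conversely, $\xi$, $y$ and the past controls determine $X$.

\begin{defn}
A \emph{local strategy} is a Borel rule $u(t)=\pi(t,\vartheta,y(\cdot\wedge t))$ for which, for every $v\in L^2_{\mathbb F}(0,T)$, the closed loop has a unique solution with $u\in L^2_{\mathbb F}(0,T)$. Denote its state and output by $X^v$ and $z^v$. Its $H_2$ cost and its gain are
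\[
J(\pi)=\|z^0\|^2+\E\langle PX^0(T),X^0(T)\rangle,\qquad
\gamma(\pi)=\sup_{v\ne0}\frac{\|z^v-z^0\|}{\|v\|}.
\]
\end{defn}

For an affine strategy, $\gamma(\pi)$ is the norm of the homogeneous disturbance-to-output operator, as in \cite{FMTM}. The terminal weight makes the optimal individual feedback constant in time.

For $v=0$ and any adapted control, put $w=u-UX$. It\^o's formula for $\langle P(X-\E X),X-\E X\rangle$ gives
\begin{equation}\label{eq:cost}
J=\E\langle P(\xi-\E\xi),\xi-\E\xi\rangle+T\tr(\sigma^\top P\sigma)+\|w-\E w\|^2+\bar J(\E u).
\end{equation}
Here $\bar J(\bar u)=\|Qm\|^2+\|\bar u\|^2+\langle Pm(T),m(T)\rangle$, where $\dot m=\widetilde Am+\widetilde B\bar u+b$ and $m(0)=\E\xi$. Let $(m^\circ,u^\circ)$ minimize $\bar J$. The minimum $J_*$ of $J$ over all adapted controls is attained by $u=u^\circ+U(X-m^\circ)$.

\begin{pro}
Determine the frontier
\[
\cR(T,\gamma)=\inf\{J(\pi)-J_*:\ \pi\text{ is a local strategy with }\gamma(\pi)\le\gamma\}.
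\]
\end{pro}

\begin{rmk}
Choose $\widetilde U$ with $\widetilde A+\widetilde B\widetilde U$ Hurwitz. The controller $u=u^\circ+U(X-\E X)+\widetilde U(\E X-m^\circ)$ has the form \eqref{eq:mf}. Its cost is $J_*$ and its gain is bounded uniformly in $T$. For large $\gamma$, therefore, $\cR(T,\gamma)$ is exactly the price of not observing $\E[X]$. If $M$ is Hurwitz, we can take $\widetilde U=U$, and this price is zero.
\end{rmk}

\section{Optimality of Affine Strategies under Local Information}

Put $h^\circ=\sigma^{-1}(\bar Am^\circ+\bar Bu^\circ)$. To a kernel $k$ we associate the affine strategy $\pi_k$ given by
\begin{equation}\label{eq:aff}
u(t)=u^\circ(t)+U\big(X(t)-m^\circ(t)\big)+\int_0^tk(t,r)\big(dy(r)-h^\circ(r)\,dr\big).
\end{equation}
The law of $y$ is absolutely continuous with respect to Wiener measure, so any Borel version of the integral will do. For $h\in L^2(0,T)$ define
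\begin{equation}\label{eq:Z}
\omega=kh,\qquad \dot x=Fx+B\omega+\sigma h,\quad x(0)=0,\qquad Z_kh=(Qx,\,Ux+\omega).
\end{equation}
Given $\nu\in L^2(0,T)$, the equation $h=Hx+D\omega+\nu$ is a Volterra equation for $h$. Denote its solution by $h=S_k\nu$. Equivalently,
\begin{equation}\label{eq:mean}
\dot x=Mx+\widetilde B\omega+\sigma\nu,\qquad h=Hx+D\omega+\nu,\qquad \omega=kh,
\end{equation}
with $x(0)=0$.

\begin{lem}\label{lem:aff}
The rule $\pi_k$ is a local strategy, $J(\pi_k)=J_*+\|k\|_2^2$, and
\[
\gamma(\pi_k)=\max\big\{\|Z_k\sigma^{-1}C\|,\ \|Z_kS_k\sigma^{-1}\widetilde C\|\big\}.
\]
Moreover, with $K$ depending only on the coefficients,
\begin{equation}\label{eq:S}
\|S_k\|\le K(1+\gamma(\pi_k)),\qquad \gamma(\pi_k)\le K(1+\|k\|)(1+\|S_k\|).
\end{equation}
\end{lem}

\begin{proof}
Write $dy=(h^\circ+g)dt+dW$. The closed-loop equations are equivalent to
\[
\E g=S_k\sigma^{-1}\widetilde C\,\E v,\qquad g-\E g=\sigma^{-1}C(v-\E v).
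\]
This gives existence and uniqueness. For $v=0$ we have $g=0$, $\E u=u^\circ$ and $w-\E w=\int k\,dW$, so \eqref{eq:cost} gives the cost. In general $z^v-z^0=Z_kg$ pathwise. Means and centered parts are orthogonal, so the gain is at most the stated maximum. Equality follows by testing with $v_0$ and $\chi v_0$ for deterministic $v_0$.

The first bound in \eqref{eq:S} holds because $\|x\|+\|\omega\|\le K\|Z_kh\|$ and $\widetilde C$ has a right inverse. The second holds because $F$ is Hurwitz, so that $\|Z_k\|\le K(1+\|k\|)$.
\end{proof}

\begin{thm}\label{thm:lin}
Let Assumption~\ref{ass:1} hold. For every local strategy $\pi$ there is a kernel $k$ with $J(\pi_k)\le J(\pi)$ and $\gamma(\pi_k)\le\gamma(\pi)$. Hence, for all $T$ and $\gamma$,
\[
\cR(T,\gamma)=\inf\{\|k\|_2^2:\ \gamma(\pi_k)\le\gamma\}.
\]
\end{thm}

\begin{proof}
Under $\pi$, the process $w=u-UX$ is a Borel function $\Psi(\vartheta,y)$. For $v=0$, the observation $y^0$ is $W$ plus a deterministic drift. Put $w^0=\Psi(\vartheta,y^0)$ and define $k$ by
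\[
(kg)(t)=\E\Big[w^0(t)\int_0^Tg^\top dW\Big],\qquad g\in L^2(0,T).
\]
Since $w^0$ is adapted, $k(t,r)=0$ for $r>t$. Bessel's inequality gives $\|k\|_2\le\|w^0-\E w^0\|$. Thus $J(\pi_k)\le J(\pi)$ by \eqref{eq:cost}.

For deterministic $g$, let $\mathcal E(g)=\exp(\int g^\top dW-\frac12\|g\|^2)$. Then
\[
\E\Big|\mathcal E(g)-1-\int g^\top dW\Big|^2=e^{\|g\|^2}-1-\|g\|^2 .
\]
By the Cameron--Martin formula and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CM}
\E\,\Psi\Big(\vartheta,y^0+\int_0^\cdot g\Big)=\E[w^0\mathcal E(g)]=\E w^0+kg+O(\|g\|^2)
\end{equation}
in $L^2(0,T)$ as $g\to0$. Since $dX=(FX+Bw+b)dt+\sigma\,dy$, this shift of the observation changes the expected output by $Z_kg+O(\|g\|^2)$.

We may assume $\gamma(\pi)<\infty$. Fix a deterministic $v_0$. Under the disturbance $\varepsilon v_0$, the observation is $y^0+\int g_\varepsilon$ with
\[
g_\varepsilon=Hx_\varepsilon+D\omega_\varepsilon+\varepsilon\sigma^{-1}\widetilde Cv_0,
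\]
where $x_\varepsilon$ and $\omega_\varepsilon$ are the changes in $\E X$ and $\E w$. The gain bound gives $\|g_\varepsilon\|=O(\varepsilon)$. By \eqref{eq:CM}, $\omega_\varepsilon=kg_\varepsilon+O(\varepsilon^2)$. Hence $g_\varepsilon=\varepsilon S_k\sigma^{-1}\widetilde Cv_0+O(\varepsilon^2)$, and
\[
\E[z^{\varepsilon v_0}-z^0]=\varepsilon Z_kS_k\sigma^{-1}\widetilde Cv_0+O(\varepsilon^2).
\]
Under the disturbance $\varepsilon\chi v_0$, the observation is $y^0+\int(g'_\varepsilon+\varepsilon\chi\sigma^{-1}Cv_0)$, where $g'_\varepsilon$ is deterministic and $O(\varepsilon)$. Apply \eqref{eq:CM} conditionally on $\chi$. The first-order term in $g'_\varepsilon$ is the same for both signs, so
\[
\E[\chi(z^{\varepsilon\chi v_0}-z^0)]=\varepsilon Z_k\sigma^{-1}Cv_0+O(\varepsilon^2).
\]
By Jensen's inequality, both left-hand sides have norm at most $\varepsilon\gamma(\pi)\|v_0\|$. Let $\varepsilon\downarrow0$ and apply Lemma~\ref{lem:aff}.
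\end{proof}

\section{The $H_2/H_\infty$ Frontier for an Unstable Mean}

\subsection{A Scheduling Problem and the Main Result}

\begin{ass}\label{ass:2}
The matrix $M$ has no eigenvalue on the imaginary axis. It has at least one eigenvalue with positive real part, and all such eigenvalues are semisimple.
\end{ass}

We assume this for the rest of the paper. Let $\R^n=E_+\oplus E_-$ be the splitting into the unstable and stable subspaces of $M$, and let $\Pi$ be the projection onto $E_+$ along $E_-$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the real parts of the unstable eigenvalues, counted with multiplicity. Write $E(\lambda)$ for the real spectral subspace belonging to the real part $\lambda$. On $E(\lambda)$ we have $e^{Mt}=e^{\lambda t}\Theta(t)$, where $\Theta(t)$ is a one-parameter group on $E_+$ with compact closure. A basis $e_1,\dots,e_d$ of $E_+$ is \emph{graded} if $e_j\in E(\lambda_j)$ for all $j$. We call the indices $j$ \emph{modes}.

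A \emph{burst} is a kernel $k$ on some bounded interval $[0,L]$. Its transfer matrix $G_k$ maps $x(0)$ to $x(L)$ under \eqref{eq:mean} with $\nu=0$.

\begin{defn}
A \emph{pattern} is a set $\Gamma\subset\{1,\dots,d\}^2$. A burst $k$ \emph{realizes} $\Gamma$ if there are graded bases $(e_j)$ and $(e'_i)$ such that
\[
\Pi G_ke_j\in\spn\{e'_i:(i,j)\in\Gamma\}\qquad\text{for all }j.
\]
The \emph{price} $c(\Gamma)$ is the infimum of $\|k\|_2^2$ over these bursts.
\end{defn}

A pattern specifies which modes may feed which, and the empty pattern erases them all. There are finitely many prices, and they do not depend on $T$ or $\gamma$.

\begin{defn}
A \emph{schedule} on $[0,\tau]$ consists of times $0=\tau_0<\tau_1<\dots<\tau_{p+1}=\tau$, with $p\ge0$, and patterns $\Gamma_1,\dots,\Gamma_p$. Its price is $\sum_m c(\Gamma_m)$. A \emph{thread} is a sequence of modes $(j_m)_{m_1\le m\le m_2}$, where $0\le m_1\le m_2\le p$, such that $(j_m,j_{m-1})\in\Gamma_m$ for $m_1<m\le m_2$. Its \emph{weight} is $\sum_m\lambda_{j_m}(\tau_{m+1}-\tau_m)$. The \emph{load} of the schedule is the largest weight of a thread. We set
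\[
V(\tau)=\inf\{\text{price of a schedule on }[0,\tau]\text{ with load at most }1\}.
\]
\end{defn}

Rescaling time shows that $V$ is nondecreasing.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\gamma\to\infty$.
\begin{itemize}
\item[(i)] If $T/\log\gamma\to\tau\in(0,\infty)$, then
\[
V(\tau-)\le\liminf\cR(T,\gamma)\le\limsup\cR(T,\gamma)\le V(\tau+).
\]
The function $V$ is finite, and $V(\tau)>0$ if and only if $\tau>1/\lambda_1$.
\item[(ii)] The limit $\kappa=\lim_{\tau\to\infty}V(\tau)/\tau$ exists in $(0,\infty)$. If $T/\log\gamma\to\infty$, then
\[
\cR(T,\gamma)=(\kappa+o(1))\frac{T}{\log\gamma}.
\]
\end{itemize}
\end{thm}

From now on we write $\ell=\log\gamma$.

\subsection{Controller Synthesis}

We use two standard facts. First, $(M,\widetilde B)$ is stabilizable, so there is a continuous matrix function $N$ on $[0,1]$ with
\begin{equation}\label{eq:steer}
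\Pi\int_0^1e^{-Mr}\widetilde BN(r)f\,dr=f\qquad(f\in E_+).
\end{equation}
Second, the unobservable subspace $\mathcal N$ of $(H,M)$ lies in $E_-$, because it is $M$-invariant and $M=F$ on it. Call a burst \emph{clean} if $G_kE_-\subset E_-$.

\begin{lem}\label{lem:corr}
\begin{itemize}
\item[(a)] Let $k$ be a burst on $[0,L]$, $L\ge1$, with $k_t=0$ for $t\le1$. Let $Y:\R^n\to E_+$ be linear and vanish on $\mathcal N$. Then $k$ extends to a burst $k'$ on $[0,L+1]$ with
\[
\Pi G_{k'}=e^M(\Pi G_k+Y),\qquad \|k'\|_2^2\le\|k\|_2^2+K|Y|^2,
\]
where $K$ depends only on the coefficients.
\item[(b)] Every price $c(\Gamma)$ is finite, and it is unchanged if only clean bursts are allowed.
\item[(c)] Let $(e'_j)$ and $(e_j)$ be graded bases, and let $\delta>0$. There is $L_0$ such that, for every $L\ge L_0$, some clean burst $k$ on $[0,L]$ satisfies $\|k\|_2^2\le\delta$, $k_t=0$ for $t>L_0$, and $\Pi G_ke'_j=\pm e^{\lambda_jL}e_j$ for all $j$.
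\end{itemize}
\end{lem}

\begin{proof}
(a) On $[0,1]$ we have $h(r)=He^{Mr}x(0)$. The observability Gramian $\mathcal O$ on $[0,1]$ has null space $\mathcal N$, so $Y\mathcal O^\dagger\mathcal O=Y$. For $L<t\le L+1$ put
\[
k'(t,r)=N(t-L)\,Y\mathcal O^\dagger e^{M^\top r}H^\top\mathbf 1_{\{r\le1\}} .
\]
This produces $\omega(t)=N(t-L)Yx(0)$, and \eqref{eq:steer} applies.

(b) Part (a) with $k=0$, $L=1$ and $Y=-e^M\Pi$ gives a burst that realizes every pattern. Now let $k$ realize $\Gamma$. Precede it by an idle interval of length $L\ge1$, and apply (a) with $Y=-\Pi G_ke^{ML}(I-\Pi)$. This map vanishes on $\mathcal N$, since a motion starting in $\mathcal N$ produces no control and stays there. Also $Y\to0$ as $L\to\infty$. The resulting burst is clean, and it realizes $\Gamma$ with the graded bases $(e^{-ML}e_j)$ and $(e^Me'_i)$.

(c) Choose the signs so that the map $g:e'_j\mapsto\pm e_j$ has positive determinant on each $E(\lambda)$. We need $\Pi G_k=e^{ML}\Theta(-L)g\,\Pi$. The maps $\Theta(-L)g$ lie in a compact subset of $\prod_\lambda GL^+(E(\lambda))$. By polar decomposition, each is a product of two exponentials of bounded block-diagonal maps. For even $p$ it can therefore be written as $(I+Y_p)\cdots(I+Y_1)$, with block-diagonal $Y_m$ and $|Y_m|\le K/p$.

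By (a), for any linear map $Y$ of $E_+$ there is a burst of length $2$ and cost at most $K|Y|^2$ with $\Pi G=e^{2M}(I+Y)\Pi$. Concatenate these bursts for $Y=\Theta(2m-2)Y_m\Theta(2-2m)$, $m=1,\dots,p$, and then stay idle. The transfer matrix is the required one, and the cost is at most $K/p$.
\end{proof}

\begin{prop}\label{prop:up}
Let $\tau>0$ and $\gamma\to\infty$. If $T/\ell\to\tau$, then $\limsup\cR(T,\gamma)\le V(\tau+)$. If $T/\ell\to\infty$, then
\[
\limsup\frac{\ell}{T}\,\cR(T,\gamma)\le\frac{V(\tau+)+c(\emptyset)}{\tau}.
\]
\end{prop}

\begin{proof}
Suppose first that $T/\ell\to\tau$. Take $\tau'>\tau$ and a schedule on $[0,\tau']$ with load at most $1$. At time $\tau_mT/\tau'$, start a fixed clean burst that realizes $\Gamma_m$ at a cost close to $c(\Gamma_m)$. Between consecutive bursts, use Lemma~\ref{lem:corr}(c) to carry the output basis of one to multiples of the input basis of the next. Stay idle before the first burst and after the last.

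The resulting kernel $k$ consists of a bounded number of diagonal blocks, each of bounded length and norm. Its cost is as close as we wish to the price of the schedule.

Put $\rho=e^{T/\tau'}$. For times $s\le t$ that are not interior to a block, let $\Phi(t,s)$ be the undisturbed propagator of \eqref{eq:mean}. Cleanness gives $\Pi\Phi=\Pi\Phi\Pi$. Expand this map in the graded bases. Only threads contribute, and each contributes at most $K\rho$. Hence $|\Pi\Phi(t,s)|\le K\rho$. The stable component decays in idle intervals, and each block multiplies the norm of the state by at most $K$. Therefore $|\Phi(t,s)|\le K\rho$.

Within a block, $\sup|x|$ and the $L^2$ norm of $\omega$ are bounded by $K$ times the sum of the norms of the entering state and of $\nu$ on that block. Superposition now gives $\sup|x|+\|\omega\|\le K\rho\sqrt T\,\|\nu\|$. Thus
\[
\|S_k\|\le KT\rho=\gamma^{\tau/\tau'+o(1)}.
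\]
By \eqref{eq:S}, $\gamma(\pi_k)\le\gamma$ for large $\gamma$. Letting $\tau'\downarrow\tau$ proves the first claim.

For the second claim, carry out the construction on $[0,T_0]$ with $T_0=\tau\ell$ and $\rho=e^{T_0/\tau'}$. End this interval with a nearly optimal clean burst for the empty pattern, and repeat periodically. Over one undisturbed period, every state is mapped into $E_-$ with amplification at most $K\rho$. A state that starts in $E_-$ is amplified by at most $K$ during the period and is at least halved by its end, if $\gamma$ is large.

A disturbance $\nu$ supported in one period leaves a state of norm at most $K\rho\sqrt{T_0}\|\nu\|$, whose unstable component has norm at most $K\|\nu\|$. Its response in the $j$th later period therefore has norm at most $K2^{-j}T_0\rho\|\nu\|$. Young's inequality gives $\|S_k\|\le KT_0\rho$ on every horizon. The operator norm $\|k\|$ is bounded because $k$ is block diagonal, so \eqref{eq:S} applies again. There are $\lceil T/T_0\rceil$ periods, which gives the claim.
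\end{proof}

\subsection{The Lower Bound}

Throughout this subsection we consider a sequence with $\gamma\to\infty$ and $T/\ell\to\tau\in(0,\infty)$, and kernels $k$ on $[0,T]$ with
\[
\|k\|_2^2\le K_0,\qquad \gamma(\pi_k)\le\gamma .
\]
We suppress the index of the sequence and pass to subsequences freely. Constants may depend on $K_0$.

A \emph{trajectory} $\bx=(\nu,x,\omega,h)$ is a solution of \eqref{eq:mean} with $x(0)=0$. Trajectories form a vector space. Put $[\bx]_t=\|h\|_{L^2(0,t)}$. Gram matrices at time $t$ refer to this seminorm. By \eqref{eq:Z} and \eqref{eq:S},
\begin{equation}\label{eq:basic}
|\omega(t)|\le|k_t|\,[\bx]_t,\qquad |x(t)|\le K[\bx]_t,\qquad [\bx]_T\le K\gamma\|\nu\| .
\end{equation}

We shall follow $d$ trajectories that span the unstable directions and record how much each has been amplified. The controller's action on them over a time step will define a pattern.

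\begin{defn}
A \emph{frame} at times $t\to\infty$ is an ordered list of trajectories $\bx_1,\dots,\bx_d$, with disturbances supported in $[0,t]$, such that
\[
x_i(t)\to e_i,\qquad \int_0^t|h_i(r)-He^{M(r-t)}e_i|^2dr\to0,
\]
where $(e_i)$ is a rearrangement of a graded basis. We fix such a rearrangement. The position $j$ of $e_i$ in the graded basis is the \emph{mode} of $\bx_i$, and $\mu_i=\lambda_j$ is its \emph{rate}. A real number $a_i$ is a \emph{level} of $\bx_i$ if $\|\nu_i\|\le\gamma^{-a_i+o(1)}$.
\end{defn}

Since $\mathcal N\cap E_+=\{0\}$, the Gram matrix of a frame at time $t$ has a positive definite limit. By \eqref{eq:basic}, every level is at most $1$. Any number below a level is again a level.

\begin{lem}\label{lem:succ}
Let a frame at times $t$ be given, and let $\lim t/\ell<\tau'<\tau$. There are times $t'$ with $t'/\ell\to\tau'$, and trajectories
\[
\bx'_i=\sum_{l\le i}c_{il}\bx_l\qquad(1\le i\le d)
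\]
with bounded coefficients and $c_{ii}\ne0$, that have the following properties.
\begin{itemize}
\item[(a)] Their Gram matrix at $t'$ has a positive definite limit, and $x'_i(t')$ has a limit $e'_i$. We say that $i$ \emph{survives} if $e'_i\ne0$.
\item[(b)] The surviving $\bx'_i$, followed by some new trajectories, form a frame at $t'$. The disturbances of the new trajectories have norm $O(1+\max_i\|\nu_i\|)$.
\end{itemize}
Moreover, for every $\tau'\in(0,\tau)$ there is a frame with bounded disturbances at some times $t'$ with $t'/\ell\to\tau'$.
\end{lem}

\begin{proof}
Among $\lfloor\ell^{1/3}\rfloor$ consecutive intervals of length $\ell^{1/3}$ near $\tau'\ell$, one has $\int|k_r|^2dr\to0$. Let $s-1$ be its left endpoint.

Apply the Gram--Schmidt procedure to $\bx_1,\dots,\bx_d$ at time $s$, obtaining $\by_1,\dots,\by_d$. The coefficients are bounded because $[\,\cdot\,]_s\ge[\,\cdot\,]_t$. Let $\by_{d+1},\dots,\by_{2d}$ be driven by $\nu(r)=\sigma^{-1}e^{M(r-s)}f\,\mathbf 1_{[s-1,s]}(r)$, where $f$ runs through a fixed basis of $E_+$.

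By \eqref{eq:basic},
\[
\frac{d}{dr}[\by]_r^2\le K(1+|k_r|^2)[\by]_r^2+K|\nu(r)|^2 .
\]
For fixed $L$, the numbers $[\by_i]_{s+L}$ are thus bounded, and the controls of the $\by_i$ tend to $0$ in $L^2(s-1,s+L)$. Along a subsequence, the states of the $\by_i$ at time $s$ converge to vectors $f_i$, and the last $d$ of these form a basis of $E_+$. On $[s,s+L]$, the states approach $e^{M(r-s)}f_i$ uniformly, and the signals $h$ approach $He^{M(r-s)}f_i$ in $L^2$.

If $\Pi f\neq0$, let the \emph{leading part} of $f$ be its component in $E(\lambda)$ for the largest $\lambda$ for which this component is nonzero. Treat $i=1,\dots,2d$ in turn. While the leading part of $f_i$ is a combination of earlier leading parts in the same $E(\lambda)$, subtract the corresponding fixed combination of earlier trajectories from $\by_i$, and update $f_i$. This process terminates. At the end, the leading parts of the $f_i$ with $\Pi f_i\ne0$ are linearly independent. The vectors $\Pi f_i$ still span $E_+$, so there are exactly $d$ such leading parts, and they are a rearranged graded basis.

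Let $\mu'_i$ be the rate of the leading part of $f_i$, with $\mu'_i=0$ if $\Pi f_i=0$. Put
\[
t'=s+L,\qquad \bx'_i=e^{-\mu'_iL}\by_i\qquad(1\le i\le2d).
\]
Let $L\to\infty$ through values with $\Theta(L)\to I$. By a diagonal argument, we can do this so slowly that $L=o(\ell)$ and the approximations on $[s,s+L]$ remain valid.

If $\mu'_i>0$, the factor $e^{-\mu'_iL}$ makes the history before $s$ and all slower components negligible. These $d$ trajectories therefore form a frame at $t'$, with the leading parts as limits. Those with $i>d$ are the new trajectories in (b).

If $\mu'_i=0$, then $x'_i(t')\to0$ and $[\bx'_i]_{t'}$ is bounded. The signal $h'_i$ is negligible on $[s+L/2,t']$, whereas the signals of the new frame are negligible before $s+L/2$. So the two groups are asymptotically orthogonal. The Gram matrix of the nonsurviving $\bx'_i$ with $i\le d$ dominates its value at time $s$, which is a fixed positive definite matrix. This proves (a), after passing to a subsequence.

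For the last assertion, use only $\by_{d+1},\dots,\by_{2d}$.
\end{proof}

We call the passage from $t$ to $t'$ a \emph{step}. Its \emph{cost} is $\lim\int_t^{t'}|k_r|^2dr$, taken along a subsequence. Its pattern is
\begin{equation}\label{eq:pat}
\Gamma=\{(\text{mode of }\bx'_l,\ \text{mode of }\bx_i):\ l\le i,\ l\text{ survives}\}.
\end{equation}
The next lemma shows that a controller with a long memory still pays the full price of this pattern.

\begin{lem}\label{lem:price}
The cost of a step is at least $c(\Gamma)$.
\end{lem}

\begin{proof}
Fix $L\ge2$. We construct $d$ solutions of
\[
\dot{\hat x}_i=M\hat x_i+\widetilde B\hat\omega_i,\qquad \hat h_i=H\hat x_i+D\hat\omega_i,\qquad \hat x_i(t-L)=e^{-ML}e_i
\]
on $[t-L,t'+1]$. We extend $\hat h_i$ by zero to earlier times, and we extend the correspondence $\bx_i\mapsto(\hat x_i,\hat\omega_i,\hat h_i)$ linearly.

On $[t-L,t-1]$ take $\hat\omega_i=0$. On $[t-1,t]$ use \eqref{eq:steer} to reach $\Pi\hat x_i(t)=\Pi x_i(t)$. This needs a control of size $o(1)$. On $[t,t']$ take $\hat\omega_i=\omega_i$. There $\hat x_i-x_i$ is a free motion in $E_-$ with initial value $o(1)$. By the definition of a frame,
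\[
\|\hat h_i-h_i\|_{L^2(0,t')}\le Ke^{-\lambda_dL}+o(1).
\]
The Gram matrix at $t$ is bounded below. Hence, given $\delta\in(0,1)$, we can fix $L$ so that eventually
\begin{equation}\label{eq:gram}
\|\hat h\|_{L^2(0,r)}\ge(1-\delta)[\bx]_r\qquad\text{for all }r\in[t,t'],\ \bx\in\spn\{\bx_1,\dots,\bx_d\}.
\end{equation}

On $[t',t'+1]$ we define the controls in the basis $(\bx'_i)$. The solution corresponding to $\bx'_i$ has unstable component $e'_i+o(1)$ at time $t'$. A control of size $o(1)$ brings this component exactly to $e^Me'_i$ at time $t'+1$. Since $\bx_i\in\spn\{\bx'_l:l\le i\}$, we obtain
\[
\Pi\hat x_i(t'+1)\in\spn\{e^Me'_l:\ l\le i\}.
\]

Let $\hat\Omega$ and $\hat{\mathsf H}$ be the matrices with columns $\hat\omega_i$ and $\hat h_i$, and put $\hat{\mathsf I}(r)=\int_0^r\hat{\mathsf H}^\top\hat{\mathsf H}$. Define $\Omega$ and $\mathsf I$ in the same way from the $\bx_i$. Set
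\[
\hat k(r,r')=\hat\Omega(r)\hat{\mathsf I}(r)^{-1}\hat{\mathsf H}(r')^\top\qquad(r\ge t-1),
\]
and $\hat k_r=0$ for earlier $r$. Then $\hat k\hat h_i=\hat\omega_i$. So $\hat k$, translated to start at time $0$, is a burst that realizes $\Gamma$.

We have $|\hat k_r|^2=\tr(\hat\Omega\hat{\mathsf I}^{-1}\hat\Omega^\top)(r)$, which does not depend on the choice of basis. The intervals $[t-1,t]$ and $[t',t'+1]$ contribute $o(1)$ to its integral. For the latter, use \eqref{eq:gram} and Lemma~\ref{lem:succ}(a). For $r\in[t,t']$, \eqref{eq:gram} gives
\[
(1-\delta)^2|\hat k_r|^2\le\tr(\Omega\mathsf I^{-1}\Omega^\top)(r)\le|k_r|^2 .
\]
The last inequality holds because the middle term is the squared Hilbert--Schmidt norm of $g\mapsto(kg)(r)$ restricted to the span of the $h_i$ in $L^2(0,r)$. Integrate, pass to the limit, and let $\delta\downarrow0$.
\end{proof}

We next show that a cheap step cannot slow the growth of a frame. For $\alpha>0$ different from every $\lambda_j$, let $\Pi_\alpha$ be the spectral projection of $M$ for the real parts greater than $\alpha$.

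\begin{lem}\label{lem:dich}
There are $\varepsilon_\alpha,K_\alpha>0$ with the following property. Let $\bx$ be a trajectory with $\nu=0$ on $[t,t']$, and suppose that $\varepsilon=(\int_t^{t'}|k_r|^2dr)^{1/2}\le\varepsilon_\alpha$. Put $\Delta=t'-t$ and $q=e^{-\alpha\Delta}|\Pi_\alpha x(t')|$. Then
\begin{align}
e^{-\alpha\Delta}[\bx]_{t'}&\le K_\alpha([\bx]_t+q),\label{eq:d1}\\
|\Pi_\alpha x(t)|&\le K_\alpha(\varepsilon[\bx]_t+q).\label{eq:d2}
\end{align}
\end{lem}

\begin{proof}
Let $\mathsf m=\sup_{t\le r\le t'}e^{-\alpha(r-t)}[\bx]_r$. The function $e^{-\alpha(r-t)}\omega(r)$ has norm at most $\varepsilon\mathsf m$ in $L^2(t,t')$. The matrix $M-\alpha I$ is hyperbolic. Apply variation of constants forward from $t$ to $(I-\Pi_\alpha)x$, and backward from $t'$ to $\Pi_\alpha x$. This gives
\[
\sup_r e^{-\alpha(r-t)}|x(r)|\le K(|x(t)|+q+\varepsilon\mathsf m),\qquad |\Pi_\alpha x(t)|\le K(q+\varepsilon\mathsf m),
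\]
with $K$ independent of $\Delta$. Since $h=Hx+D\omega$ and $\alpha>0$, the first estimate and \eqref{eq:basic} yield $\mathsf m\le K([\bx]_t+q+\varepsilon\mathsf m)$. For small $\varepsilon$ the last term is absorbed, and both claims follow.
\end{proof}

Let $\delta_0>0$ be the least gap between two distinct numbers of the form $\sum_{j\in S}\lambda_j$, $S\subset\{1,\dots,d\}$. Recall that $\mu'_i$ is the rate of $\bx'_i$ if $i$ survives, and is $0$ otherwise.

\begin{lem}\label{lem:grow}
Let $0<\zeta<\delta_0/(2d)$. There is $c_\zeta>0$, depending only on $\zeta$, $K_0$ and the coefficients, such that every step of cost less than $c_\zeta$ has the following properties.
\begin{itemize}
\item[(a)] For every $p\le d$, $\sum_{i\le p}\mu_i\le\sum_{i\le p}\mu'_i$. In particular, every $i$ survives.
\item[(b)] If $\mu'_i=\mu_i$ for all $i$, then $|c_{ii}|=O\big(e^{-(\mu_i-2d\zeta)(t'-t)}\big)$ for all $i$.
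\end{itemize}
\end{lem}

\begin{proof}
Fix $p$, put $\Delta=t'-t$, and let $\mathcal U=\spn\{\bx_i:i\le p\}=\spn\{\bx'_i:i\le p\}$. Consider the singular values of the identity map from $(\mathcal U,[\,\cdot\,]_t)$ to $(\mathcal U,[\,\cdot\,]_{t'})$. Both Gram matrices have positive definite limits, so the product of these singular values is comparable to $\prod_{i\le p}|c_{ii}|^{-1}$.

Let $\lambda$ be one of the $\lambda_j$, and put $\alpha=\lambda-\zeta$. On the span of the $\bx_i$ with $i\le p$ and $\mu_i\ge\lambda$, we eventually have $[\bx]_t\le K|\Pi_\alpha x(t)|$. This constant does not depend on the frame, because $\int_{-\infty}^0|He^{Mr}e|^2dr\le K|e|^2$ on $E_+$. If $c_\zeta$ is small, \eqref{eq:d2} and \eqref{eq:basic} give $[\bx]_{t'}\ge K^{-1}e^{\alpha\Delta}[\bx]_t$ on this span.

Now let $\lambda$ be $0$ or one of the $\lambda_j$, and put $\alpha=\lambda+\zeta$. On the span of the $\bx'_i$ with $i\le p$ and $\mu'_i\le\lambda$, we have $|\Pi_\alpha x(t')|=o([\bx]_{t'})$ uniformly. Thus \eqref{eq:d1} gives $[\bx]_{t'}\le Ke^{\alpha\Delta}[\bx]_t$ there.

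By the Courant--Fischer theorem, up to constant factors,
\[
\exp\Big(\Delta\sum_{i\le p}(\mu_i-\zeta)\Big)\lesssim\prod_{i\le p}|c_{ii}|^{-1}\lesssim\exp\Big(\Delta\sum_{i\le p}(\mu'_i+\zeta)\Big).
\]
Both sums of rates are subset sums of the $\lambda_j$. Since $\Delta\to\infty$ and $2d\zeta<\delta_0$, the inequality in (a) follows. For $p=d$ its left side is $\sum_j\lambda_j$, so every $i$ survives. For (b), divide the lower estimate for $p=i$ by the upper estimate for $p=i-1$.
\end{proof}

\begin{prop}\label{prop:low}
Under the standing hypotheses of this subsection, $\liminf\|k\|_2^2\ge V(\tau-)$.
\end{prop}

\begin{proof}
Pass to a subsequence along which $\|k\|_2^2$ tends to its lower limit. Fix $\zeta$ as in Lemma~\ref{lem:grow}, and let $\eta=\tau/m_0$ for a large integer $m_0$. We construct frames at times $t_m$ with $t_m/\ell\to m\eta$, for $1\le m<m_0$. Each is equipped with levels that are \emph{spaced}, meaning that
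\[
a_{i-1}\ge a_i+\lambda_1\eta\qquad(2\le i\le d).
\]
For $m=1$, take a frame with bounded disturbances and put $a_i=-i\lambda_1\eta$.

\emph{Step 1: updating the levels.} Given the frame at $t_m$, apply Lemma~\ref{lem:succ}. Call the step \emph{cheap} if its cost is less than $c_\zeta$. Call it \emph{regular} if it is cheap and $\mu'_i=\mu_i$ for all $i$.

In a regular step, put
\[
a'_i=a_i+(\mu_i-2d\zeta)\eta .
\]
This is a level of $\bx'_i$. Indeed, Lemma~\ref{lem:grow}(b) bounds the term $c_{ii}\nu_i$, while for $l<i$ the coefficient $c_{il}$ is bounded and $a_l\ge a'_i$. In any other step, give each surviving $\bx'_i$ the level $a'_i=a_i$, and give each new trajectory the level $\min\{0,a_d\}$. In both cases the new levels are nonincreasing along the list.

Suppose that the step is regular but the new levels are not spaced. Then some $i$ satisfies $0\le a'_{i-1}-a'_i<\lambda_1\eta$, and necessarily $\mu_{i-1}<\mu_i$. Exchange one such pair of neighbors in the list. Each trajectory keeps its mode and its level.

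Call a step \emph{exceptional} if it is not regular or if an exchange was made. After an exceptional step, subtract $2i\lambda_1\eta$ from the level in position $i$, for every $i$. This restores the spacing.

\emph{Step 2: counting exceptional steps.} Consider the potential
\[
\Upsilon=\sum_{p=1}^d\sum_{i\le p}\mu_i\in[0,d^2\lambda_1].
\]
It is unchanged in a step that is not exceptional. In a cheap exceptional step it increases by at least $\delta_0$, either by Lemma~\ref{lem:grow}(a) or because of the exchange. At most $K_0/c_\zeta$ steps are not cheap. Hence the number of exceptional steps is at most
\[
n_\zeta=(1+K_0/c_\zeta)(1+d^2\lambda_1/\delta_0),
\]
which does not depend on $\eta$. It follows that all the assigned levels lie in $[-(2n_\zeta+1)d\lambda_1\eta,\,1]$.

\emph{Step 3: the schedule.} Divide $[0,\tau-\eta]$ into $m_0-1$ intervals of length $\eta$, one for each frame. Separate consecutive intervals by the pattern \eqref{eq:pat} of the corresponding step. By Lemma~\ref{lem:price}, this schedule has price at most $\lim\|k\|_2^2$.

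A thread selects one trajectory from each of several consecutive frames. It can pass from $\bx_i$ to $\bx'_l$ only if $l\le i$. In a step that is not exceptional, its level therefore rises by at least $(\mu_i-2d\zeta)\eta$. In an exceptional step, its level falls by at most $2d\lambda_1\eta$. Summing along the thread and using Step 2, we find that the load is at most $1+2d\zeta\tau+Kn_\zeta\eta$, where $K$ depends only on $d$ and $\lambda_1$. Rescaling time gives
\[
\lim\|k\|_2^2\ge V\Big(\frac{\tau-\eta}{1+2d\zeta\tau+Kn_\zeta\eta}\Big).
\]
Let $\eta\downarrow0$ and then $\zeta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The bounds follow from Theorem~\ref{thm:lin} and Propositions~\ref{prop:up} and~\ref{prop:low}. Using the empty pattern at intervals of $1/\lambda_1$ shows that $V$ is finite and vanishes on $(0,1/\lambda_1]$.

Suppose that $V(\tau)=0$ for some $\tau>1/\lambda_1$. Choose $\tau'\in(1/\lambda_1,\tau)$ and $\alpha\in(1/\tau',\lambda_1)$, with $\alpha$ different from every $\lambda_j$. By Proposition~\ref{prop:up}, on the horizon $T=\tau'\ell$ there are kernels with $\gamma(\pi_k)\le\gamma$ and $\|k\|_2\to0$. A suitable fixed disturbance on $[0,1]$ gives $x(1)\to e\in E(\lambda_1)\setminus\{0\}$, with $[\bx]_1$ bounded. Then \eqref{eq:d2} gives $[\bx]_T\ge K^{-1}\gamma^{\alpha\tau'}$. This contradicts \eqref{eq:basic}.

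(ii) By causality, restricting a kernel to a diagonal block $[s,s+T']^2$ does not increase either norm in Lemma~\ref{lem:aff}. Theorem~\ref{thm:lin} therefore gives
\[
\cR(T,\gamma)\ge\lfloor T/(\tau\ell)\rfloor\,\cR(\tau\ell,\gamma).
\]
Together with (i) and Proposition~\ref{prop:up}, this shows that for every $\tau>0$,
\[
\frac{V(\tau-)}\tau\le\liminf\frac\ell T\cR(T,\gamma)\le\limsup\frac\ell T\cR(T,\gamma)\le\frac{V(\tau+)+c(\emptyset)}\tau .
\]
Since $V$ is monotone, the lower limit is at least $\limsup_{\tau\to\infty}V(\tau)/\tau$, and the upper limit is at most $\liminf_{\tau\to\infty}V(\tau)/\tau$. All four quantities coincide. Taking any $\tau>1/\lambda_1$ in the display shows that their common value is positive and finite.
\end{proof}

\subsection{Explicit Constants and Time-Invariant Strategies}

\begin{cor}\label{cor}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.
\begin{itemize}
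\item[(i)] If $d=1$, then $V(\tau)=c(\emptyset)(\lceil\lambda_1\tau\rceil-1)$ and $\kappa=\lambda_1c(\emptyset)$.
\item[(ii)] Suppose that the system is \emph{isotropic}: $\bar B=0$, $B=\beta I$, $\sigma^{-1}\bar A=\varrho I$, and $M$ is symmetric. Then
\[
\kappa=\frac2{\beta^2\varrho^2}\sum_{j=1}^d\lambda_j^3 .
\]
If also $d=1$, then $c(\emptyset)=2\lambda_1^2/(\beta^2\varrho^2)$.
\end{itemize}
Part (ii) covers every scalar system with $\bar B=0$ that satisfies the assumptions. There $\lambda_1=\bar A-\sqrt{A^2+B^2Q^2}$.
\end{cor}

\begin{proof}
(i) There are two patterns, and only the empty one ends a thread. The load is at most $1$ exactly when the occurrences of the empty pattern cut $[0,\tau]$ into intervals of length at most $1/\lambda_1$.

(ii) The assumptions force $\beta\varrho\ne0$. Put $c_0=2/(\beta^2\varrho^2)$.

\emph{Upper bound.} In an orthonormal eigenbasis of $M$, the undisturbed system splits into scalar systems $\dot x=\lambda x+\beta\omega$, $h=\varrho x$. Take $\lambda>0$ and $x(0)=1$, and put
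\[
\mathsf I(t)=\int_0^th^2,\qquad q=\frac{|\varrho|x}{\sqrt{\mathsf I}},\qquad f(q)=\lambda q-\frac{q^3}2 .
\]
Then $\dot q=f(q)+|\varrho|\beta\omega/\sqrt{\mathsf I}$. A control $\omega$ that vanishes near $t=0$ is produced by the kernel $k(t,r)=\omega(t)h(r)/\mathsf I(t)$, for which
\[
|k_t|^2=\frac{\omega^2}{\mathsf I}=\frac{(\dot q-f(q))^2}{\beta^2\varrho^2}.
\]
Without control, $q$ decreases to $\sqrt{2\lambda}$. After any positive time we may prescribe the path of $q$, since $\dot{\mathsf I}=q^2\mathsf I$ then determines $x$ and $\omega$.

Wait until $q=\sqrt{2\lambda}+\delta$, and move $q$ linearly to $\sqrt{2\lambda}-\delta$ in unit time. Follow $\dot q=-f(q)$ until $q=\delta$, and then move $q$ linearly to $0$ in unit time. This burst ends with $x=0$. As $\delta\downarrow0$, its cost tends to
\[
\frac4{\beta^2\varrho^2}\int_0^{\sqrt{2\lambda}}f(q)\,dq=c_0\lambda^2 .
\]
Apply it to the $j$th eigenvector at the multiples of $1/\lambda_j$. Simultaneous bursts on different eigenvectors do not interact, and their costs add. Hence $V(\tau)\le c_0\tau\sum_j\lambda_j^3$.

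\emph{Lower bound.} Let $S,S'$ be sets of modes such that $j\in S$ and $(i,j)\in\Gamma$ imply $i\in S'$. We claim that
\begin{equation}\label{eq:pot}
c(\Gamma)\ge c_0\Big(\sum_{j\in S}\lambda_j^2-\sum_{i\in S'}\lambda_i^2\Big).
\end{equation}
We may assume $S\ne\emptyset$. Let $k$ realize $\Gamma$ with bases $(e_j)$ and $(e'_i)$. Let the columns of $\Xi(t)$ and $\Omega(t)$ be the states and controls issued from $e_j$, $j\in S$, extended to all $t\in\R$ by free motion. Put
\[
\mathsf I(t)=\varrho^2\int_{-\infty}^t\Xi^\top\Xi,\quad \Sigma=\Xi\mathsf I^{-1}\Xi^\top,\quad Y=2M-\varrho^2\Sigma,\quad \mathcal W=2\tr(M\Sigma)-\frac{\varrho^2}2|\Sigma|^2 .
\]
Then $\dot\Sigma=\frac12(Y\Sigma+\Sigma Y)+\beta(\Omega\mathsf I^{-1}\Xi^\top+\Xi\mathsf I^{-1}\Omega^\top)$, and so
\[
\dot{\mathcal W}=\tr(Y\dot\Sigma)=|(Y\Xi+\beta\Omega)\mathsf I^{-1/2}|^2-\beta^2|\Omega\mathsf I^{-1/2}|^2\ge-\beta^2|k_t|^2 .
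\]

Let $\mathsf P$ and $\mathsf P'$ be the orthogonal projections onto $\spn\{e_j:j\in S\}$ and $\spn\{e'_i:i\in S'\}$. Both spaces are $M$-invariant. At $t=0$ we have $\Sigma=2M\mathsf P/\varrho^2$, so $\mathcal W(0)=2|M\mathsf P|^2/\varrho^2$. The matrix $\Sigma$ is bounded, by the argument for the second bound in \eqref{eq:basic}. As $t\to\infty$ we have $(I-\mathsf P')\Xi\to0$, and $\mathsf I(t)\ge\mathsf I(0)$. Hence $\Sigma-\mathsf P'\Sigma\mathsf P'\to0$. Completing the square gives $\limsup\mathcal W\le2|M\mathsf P'|^2/\varrho^2$. This proves \eqref{eq:pot}. For $d=1$, it also completes the computation of $c(\emptyset)$.

Now take a schedule with load at most $1$. Let $a_j\in[0,1]$ be the largest weight accumulated up to the current time by a thread that is now in mode $j$. It grows at rate $\lambda_j$ between patterns. Across a pattern, $a_i^+\ge a_j^-$ whenever $(i,j)\in\Gamma$. Apply \eqref{eq:pot} to $S=\{j:a_j^->\theta\}$ and $S'=\{i:a_i^+>\theta\}$, and integrate over $\theta\in(0,1)$. This gives
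\[
c(\Gamma)\ge c_0\sum_j\lambda_j^2(a_j^--a_j^+).
\]
Summing over the schedule yields $V(\tau)\ge c_0\big(\tau\sum_j\lambda_j^3-\sum_j\lambda_j^2\big)$.
\end{proof}

By Theorem~\ref{thm:main}, the optimal excess cost per unit time tends to $0$ as $\gamma\to\infty$. Time-invariant strategies cannot achieve this.

\begin{prop}\label{prop:lti}
Under Assumptions~\ref{ass:1} and~\ref{ass:2} there is $c_1>0$ with the following property. If $k(t,r)=\phi(t-r)$ with $\phi\in L^2_{\rm loc}[0,\infty)$, and $\gamma(\pi_k)$ is bounded uniformly in $T$, then
\[
\lim_{T\to\infty}\frac{J(\pi_k)-J_*}T=\int_0^\infty|\phi|^2\ge c_1 .
\]
\end{prop}

\begin{proof}
The equality follows from Lemma~\ref{lem:aff} and monotone convergence. Assume that the integral is finite, and let $\hat\phi$ be the Laplace transform of $\phi$. By \eqref{eq:S}, $S_k$ is a bounded causal time-invariant operator on $L^2(0,\infty)$. Its transfer function is holomorphic in $\operatorname{Re}s>0$ and is the inverse of
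\[
I-H(sI-F)^{-1}\big(\sigma+B\hat\phi(s)\big)-D\hat\phi(s).
\]
The determinant of this matrix therefore has no zero in that half-plane. For $\phi=0$ it equals $\det(sI-M)/\det(sI-F)$, which has such a zero. Since $|\hat\phi(s)|^2\le(2\operatorname{Re}s)^{-1}\int_0^\infty|\phi|^2$, Rouch\'e's theorem shows that a zero persists whenever $\int_0^\infty|\phi|^2$ is below a fixed constant.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass:1}, affine strategies attain the entire $H_2/H_\infty$ frontier of a mean-field system whose agents observe only themselves. Under the further spectral condition of Assumption~\ref{ass:2}, the frontier for large $\gamma$ is given by a scheduling problem. Nearly optimal agents use the individual regulator most of the time and correct the mean in short bursts, at intervals of order $\log\gamma$. The burst prices are defined by variational problems, and we have evaluated $\kappa$ in closed form only for isotropic systems. Multiplicative noise and finite populations are not treated here, and the asymptotic results do not cover imaginary eigenvalues or unstable Jordan blocks.

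\begin{thebibliography}{99}
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, Time-varying feedback laws for decentralized control, \emph{IEEE Trans. Automat. Control} 26 (1981).
\bibitem{CZ} B.-S. Chen and W. Zhang, Stochastic $H_2/H_\infty$ control with state-dependent noise, \emph{IEEE Trans. Automat. Control} 49 (2004).
\bibitem{Cop} W.~A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics 629, Springer, 1978.
\bibitem{FMTM} X. Fang, J. Moon, M. Tang and Q. Meng, $H_2/H_\infty$ control for continuous-time mean-field stochastic systems with affine terms, arXiv preprint, July 2025.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, Springer, 1984.
\bibitem{GBR} A. Gattami, B. Bernhardsson and A. Rantzer, Robust team decision theory, \emph{IEEE Trans. Automat. Control} 57 (2012).
\bibitem{HCM} M. Huang, P.~E. Caines and R.~P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control} 57 (2012).
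\bibitem{JL} J. Jackson and D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, arXiv:2301.02901.
\bibitem{KPT} P.~P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, \emph{IEEE Trans. Automat. Control} 30 (1985).
\bibitem{KWVEH} V. Khatana, D. Wang, P. Voulgaris, N. Elia and N. Hovakimyan, Networked control and mean field problems under diagonal dominance: decentralized and social optimality, arXiv:2510.01067.
\bibitem{LAH} D.~J.~N. Limebeer, B.~D.~O. Anderson and B. Hendel, A Nash game approach to mixed $H_2/H_\infty$ control, \emph{IEEE Trans. Automat. Control} 39 (1994), 69--82.
\bibitem{Swarm} \emph{Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees}, arXiv:2612.45336.
\bibitem{Rot} M. Rotkowitz, Linear controllers are uniformly optimal for the Witsenhausen counterexample, \emph{Proc. IEEE Conference on Decision and Control}, 2006.
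\bibitem{SZMT} M. Shen, W. Zhang, Q. Meng and M. Tang, A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems, arXiv:2610.00756.
\bibitem{WZZ} B.-C. Wang, H. Zhang and J.-F. Zhang, Mean field linear quadratic control: uniform stabilization and social optimality, arXiv:2002.12363.
\bibitem{WMSS} M. Wang, Q. Meng, Y. Shen and P. Shi, Stochastic $H_2/H_\infty$ control for mean-field stochastic differential systems with $(x,u,v)$-dependent noise, \emph{J. Optim. Theory Appl.} 197 (2023).
\bibitem{Wit} H.~S. Witsenhausen, A counterexample in stochastic optimum control, \emph{SIAM J. Control} 6 (1968).
\bibitem{XYM} C. Xiao, N. Yang and Q. Meng, $H_2/H_\infty$ control for stochastic differential systems with partial observation, arXiv:2604.21799.
\end{thebibliography}
\end{document}
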